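# Kernels of nearly optimal distortion on non-negatively curved spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods and Gaussian processes see their input space through a feature map into a Hilbert space. On a curved space no such map preserves geodesic distance, so one asks how small its distortion can be. We answer this question, up to one logarithm, for spaces of non-negative curvature. Every such space of dimension $n$ has a feature map of distortion $O(\sqrt n\log n)$, while some flat tori are known to require $\Omega(\sqrt n)$. The bound needs no assumption on volume, diameter, injectivity radius or smoothness. It therefore applies to the orbit spaces of invariant machine learning, uniformly in the symmetry group. The previous general bound for flat orbifolds alone was $\exp(O(n^4\log n))$. We also obtain valid Matérn and squared exponential kernels that match their geodesic counterparts up to the same factor in the length scale.

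## 1 Introduction

Kernels are a standard way of telling a learning algorithm which inputs are similar. When the inputs carry a natural distance, one would like the kernel to reflect it. A feature map that approximately preserves distances also transfers Euclidean algorithms for nearest neighbors and clustering to the input space, with a loss governed by its distortion [5].

Many input spaces are non-negatively curved. Examples include spheres, tori, rotation groups and Grassmannians. So is every quotient of Euclidean space by a closed group of isometries, which covers unordered point clouds, shapes and unlabeled weighted graphs.

On such spaces the distance cannot be used directly. The geodesic squared exponential kernel on a complete Riemannian manifold is positive semi-definite at all length scales only if the manifold is Euclidean [10, 13]. Some distortion is unavoidable, and the problem is to find how much.

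For flat tori, the worst case is known up to logarithms [1, 14]. For flat and elliptic orbifolds, Eriksson-Bique [8] proved that the distortion is bounded in terms of dimension alone, and raised the question of whether its growth is polynomial. Zolotov [22] extended the qualitative statement to all spaces of non-negative curvature.

In this work, we show that the worst-case distortion into Hilbert space is $\sqrt n$, up to a factor $\log n$, for this entire class. We first examine flat spaces, which display both obstacles to such a bound. We then introduce a monotone potential that controls the two obstacles together, and finish with consequences for kernels and invariant features. Complete proofs are in the appendices.

## 2 Kernels and distortion

Let $(X,d)$ be a metric space. Its *Euclidean distortion* $c_2(X)$ is the infimum of those $D$ for which some map $\Phi$ from $X$ into a Hilbert space satisfies
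$$
d(x,y)\le \|\Phi(x)-\Phi(y)\|\le D\,d(x,y)\qquad\text{for all }x,y\in X. \tag{1}
$$
By classical results of Schoenberg [20], this quantity also measures how closely a valid kernel can follow the geodesic one.

**Proposition 1.** *For $D\ge1$ the following are equivalent.*

1. *A map satisfying (1) exists on $X$.*
2. *Such a map exists on every finite subset of $X$.*
3. *For every $\kappa>0$ there is a positive semi-definite kernel $k_\kappa$ on $X$ with*
$$e^{-D^2d(x,y)^2/2\kappa^2}\le k_\kappa(x,y)\le e^{-d(x,y)^2/2\kappa^2}.$$

*Proof.* Given $\Phi$, take $k_\kappa(x,y)=\exp(-\|\Phi(x)-\Phi(y)\|^2/2\kappa^2)$. Given the kernels, each $2\kappa^2(1-k_\kappa)$ is a squared Hilbert distance, and on a finite set any limit point as $\kappa\to\infty$ lies between $d^2$ and $D^2d^2$. Finally, being a squared Hilbert distance is a family of closed conditions, each involving finitely many points. So statement 2 implies statement 1 by compactness of $\prod_{x,y}[d(x,y)^2,D^2d(x,y)^2]$. ∎

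### 2.1 Spaces of non-negative curvature

A complete geodesic space is *non-negatively curved*, in the sense of Alexandrov, if
$$
d(y,\gamma(\alpha))^2\ge(1-\alpha)\,d(y,\gamma(0))^2+\alpha\, d(y,\gamma(1))^2-\alpha(1-\alpha)\,d(\gamma(0),\gamma(1))^2
$$
for every point $y$, minimizing geodesic $\gamma:[0,1]\to X$ and $\alpha\in[0,1]$. Dimension means Hausdorff dimension. A complete Riemannian manifold has this property exactly when its sectional curvature is non-negative. The property passes to quotients by isometric actions with closed orbits, even when the quotient is singular [4].

### 2.2 Known bounds and contribution

Earlier upper bounds and ours are as follows.

| Space | Distortion | Reference |
|---|---|---|
| Flat $n$-torus | $O(n\sqrt{\log n})$, then $O(\sqrt{n\log n})$ | [12], [1] |
| $\mathbb R^n/G$, with $G\le O(n)$ of finite order $g$ | $O(g^{5/2}\sqrt{\log 2g})$ | [17], see [3] |
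| Flat $n$-orbifold | $\exp(O(n^4\log n))$ | [8] |
| Non-negative curvature, dimension $n$ | bounded by a function of $n$ | [22] |
| Non-negative curvature, dimension $n$ | $O(\sqrt n\log n)$ | Theorem 8 |

The embeddings of [8, 22] have finite-dimensional targets. Ours takes values in a Hilbert space, as is natural for kernels and as in the definition of $c_2$ used in [3, 5]. For flat tori specifically, the bound of [1] remains better by a factor $\sqrt{\log n}$.

Several of our ingredients have close predecessors. Distances to landmarks are the features behind max filtering [17], and square roots of Gaussian densities were used for tori in [1, 12]. We combine scales through the level sets of a monotone quantity, as in the measured descent of Krauthgamer, Lee, Mendel and Naor [15]. Appendix C uses the duality of Linial, London and Rabinovich [18], Ohta's theorem on Markov type [19], and the control of Hellinger distances by entropy increments familiar from random walks [2, 9].

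## 3 A first example: flat spaces

Flat spaces already supply the lower bound.

**Theorem 2.** *There are flat $n$-dimensional tori with Euclidean distortion $\Omega(\sqrt n)$.*

*Proof.* Khot and Naor [14]. ∎

They also show what a nearly matching upper bound must accomplish. Draw a random *landmark* $p$ at scale $R$ around a point $o$, and represent $x$ by the random variable $F(x)=d(x,p)^2/2R$.

**Example 3 (Euclidean space).** For $p\sim N(o,R^2I)$ in $\mathbb R^n$, the variance of $F(x)-F(y)$ is exactly $\|x-y\|^2$. For a single typical $p$, however, the Lipschitz constant of $F$ near $o$ is about $\sqrt n$. Averaging over landmarks saves a factor $\sqrt n$, and we must keep this saving when there is no linear structure.

**Example 4 (Cylinder).** Let $X$ be the product of $\mathbb R^{n-1}$ and a circle of length $\ell\ll R$. Two points on the same circle have $|F(x)-F(y)|\le \ell^2/R$, so landmarks at scale $R$ barely distinguish them. Features at scale $\ell$ must be added.

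Thus there are two obstacles. A product of $n$ circles of very different lengths calls for features at $n$ scales. The tori of Theorem 2 can lose a factor $\sqrt n$ at a single scale. Paying for these separately would give a bound linear in $n$, so we charge both to one budget.

## 4 General non-negatively curved spaces

Let $X$ be non-negatively curved, of dimension at most $n$. We write $B(x,r)$ for closed balls and $C$ for absolute constants, which may change between occurrences. Since $n$ is only an upper bound on the dimension, we assume in all auxiliary statements and proofs that it exceeds a large absolute constant, chosen after all the others.

Set $\eta=n^{-6}$ and $\Lambda=n^4$. Call a set $\varepsilon$-separated if its distinct points are at distance at least $\varepsilon$. The budget is the *packing potential*
$$
\Theta(x,r)=\log\ \sup\Big\{\sum_{p\in P}e^{-d(x,p)^2/2r^2}\ :\ P\subset X\text{ is $\eta r$-separated}\Big\}. \tag{2}
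$$
Summing over separated points, instead of integrating against volume, keeps it bounded however thin $X$ is.

**Lemma 5.** *The function $\Theta(x,r)$ is non-increasing in $r$, and $0\le\Theta\le Cn\log n$.*

*Proof.* Appendix A. ∎

Our first estimate says that a range of scales over which the potential is nearly constant costs only constant distortion, however long the range is.

**Proposition 6.** *There is an absolute constant $C_0\ge1$ with the following property. Let $Y\subset B(o,R/\Lambda)$ be finite, and suppose that*
$$\Theta\big(x,d(x,y)/\Lambda\big)\le\Theta(o,R)+\tfrac1{10}\qquad\text{for all distinct }x,y\in Y.$$
*Then there is a 1-Lipschitz map $f$ from $X$ to a Hilbert space with $\|f(x)-f(y)\|\ge d(x,y)/C_0$ for all $x,y\in Y$.*

*Proof.* Appendix B. ∎

The second says that a scale near which the potential drops by $s$ costs a factor $\sqrt s$, which can be much less than $\sqrt n$.

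**Proposition 7.** *There is an absolute constant $C_1\ge1$ with the following property. Let $1\le s\le n^2$ and $0<r\le R/\Lambda$. Let $Y\subset B(o,R/\Lambda)$ be finite, and suppose that*
$$\Theta(x,r/\Lambda)\le\Theta(o,R)+s\qquad\text{for all }x\in Y.$$
*Then there is a 1-Lipschitz map $f$ from $X$ to a Hilbert space with $\|f(x)-f(y)\|\ge r$ whenever $x,y\in Y$ and $d(x,y)\ge C_1\sqrt s\,r$.*

*Proof.* Appendix C. ∎

Weighting the features at each scale by the local drop in potential gives the main result.

**Theorem 8.** *Every non-negatively curved space $X$ of dimension at most $n$, where $n\ge2$, satisfies*
$$c_2(X)\le C\sqrt n\,\log n .$$

*Proof.* Appendix D. ∎

### 4.1 Summary

The construction has three steps.

1. At each point, record the $O(n\log n)$ scales at which a regularized version of $\Theta$ crosses a multiple of $1/10$.
2. Switch on the features of Propositions 6 and 7 at the $O(\log n)$ dyadic scales just below each crossing.
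3. Take the orthogonal sum of these features.

The squared Lipschitz constant is $O(n\log^2n)$. A pair of points with crossings near its distance is separated by Proposition 7, and those crossings supply enough weight to cancel the loss $\sqrt s$. Any other pair is separated by Proposition 6, applied just below the next crossing.

## 5 Examples

### 5.1 Matérn and squared exponential kernels

Let $\varphi$ be a Matérn or squared exponential radial profile. It is decreasing, and it defines a positive semi-definite kernel on Euclidean space of every dimension, hence on Hilbert space. Take $\Phi$ satisfying (1) with $D=C\sqrt n\log n$. Then $k_\kappa(x,y)=\varphi(\|\Phi(x)-\Phi(y)\|/\kappa)$ is a valid covariance on $X$ for every $\kappa>0$, and
$$
\varphi\big(D\,d(x,y)/\kappa\big)\le k_\kappa(x,y)\le\varphi\big(d(x,y)/\kappa\big).
$$
For the squared exponential profile, Proposition 1 and Theorem 2 show that no family of kernels achieves this on all such spaces with $D=o(\sqrt n)$.

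### 5.2 Invariant features

Let $G$ be any closed group of isometries of $\mathbb R^m$, and let $n\ge2$ bound the dimension of $\mathbb R^m/G$, which is at most $m$. Theorem 8 gives a $G$-invariant map $\Phi$ with
$$
\min_{g\in G}\|x-gy\|\le\|\Phi(x)-\Phi(y)\|\le C\sqrt n\log n\,\min_{g\in G}\|x-gy\| .
$$
For instance, weighted graphs on $v$ unlabeled vertices have invariant features of distortion $O(v\log v)$. The same theorem covers quotients of spheres, and so all complete flat and elliptic orbifolds. This answers the question of [8, Section 1.4] for Hilbert targets: the growth is polynomial, with exponent $1/2$.

## 6 Conclusion

The worst-case distortion of a kernel on an $n$-dimensional non-negatively curved space lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$. Curvature and singularities therefore cost at most a logarithm more than flat tori do. We do not know whether this logarithm is necessary.

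The theorem proves existence and does not give an efficiently computable feature map on the whole space. On a finite data set with known pairwise distances, it guarantees the quality of the embedding found by semidefinite programming [18].

## Appendix A. Geometric tools

For each $z,p\in X$ fix a minimizing geodesic $\gamma_{z,p}:[0,1]\to X$ from $z$ to $p$. Define
$$\langle p,y\rangle_z=d(z,p)\,d(z,y)\cos\angle(\gamma_{z,p},\gamma_{z,y}),$$
with value zero if $p=z$ or $y=z$. On a manifold this is the inner product of the initial velocities. We use the following published facts.

**(G1) Comparison** [4]. If $q=\gamma_{z,p}(\alpha)$, then for every $y$,
$$
(1-\alpha)\,d(y,z)^2+\alpha\big(d(y,p)^2-d(z,p)^2\big)\ \le\ d(y,q)^2-d(z,q)^2\ \le\ d(y,z)^2-2\alpha\langle p,y\rangle_z .
$$
Moreover, $d(\gamma_{z,p}(\alpha),\gamma_{z,p'}(\alpha))\ge\alpha\,d(p,p')$.

**(G2) Packing** [4]. Closed balls are compact. By the Bishop–Gromov inequality, an $\varepsilon$-separated subset of a ball of radius $r$ has at most $(1+4r/\varepsilon)^n$ points.

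**(G3) Positivity** [7, 16]. For points $y_i$ and weights $\lambda_i\ge0$, we have $\sum_{i,j}\lambda_i\lambda_j\langle y_i,y_j\rangle_z\ge0$.

**(G4) Extension** [16]. A 1-Lipschitz map from a subset of $X$ to a Hilbert space has a 1-Lipschitz extension to $X$.

**(G5) Markov type** [19]. A stationary reversible Markov chain $(Z_k)$ on a finite subset of $X$ satisfies $\mathbb E\,d(Z_0,Z_k)^2\le 6k\,\mathbb E\,d(Z_0,Z_1)^2$.

**(G6) Random partitions** [6, 11]. As a consequence of (G2), every finite $V\subset X$ has, for each $\Delta>0$, a random partition into clusters of diameter at most $\Delta$ with the following property. For all $x\in V$ and $t>0$, the probability that $V\cap B(x,t)$ is not contained in one cluster is at most $Cnt/\Delta$.

**Proof of Lemma 5.** Let $r\le R$. By (G1), the map $p\mapsto\gamma_{x,p}(r/R)$ sends an $\eta R$-separated set injectively to an $\eta r$-separated set, and it preserves each term of the sum in (2). Hence $\Theta(x,r)\ge\Theta(x,R)$. Taking $P=\{x\}$ gives $\Theta\ge0$.

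Group the points of $P$ according to $k=\lfloor d(x,p)/r\rfloor$. By (G2),
$$
e^{\Theta(x,r)}\le\sum_{k\ge0}\big(5(k+1)n^6\big)^n e^{-k^2/2}\le e^{Cn\log n}. \tag{3}
$$
This proves the lemma. ∎

We also need a property of barycenters. Identity (4) below is known [21], and we include its short proof. Set $\tau=n^{-2}$.

**Lemma 9.** *Let $x\in X$, let $\omega$ be a finitely supported probability measure on $X$, and put $D^2=\sum_y\omega(y)\,d(x,y)^2$. Let $z$ minimize $(1-\tau)\,d(\cdot,x)^2+\tau\sum_y\omega(y)\,d(\cdot,y)^2$. Then $d(x,z)\le2\tau D$, and*
$$
(1-\tau)\langle p,x\rangle_z+\tau\sum_y\omega(y)\langle p,y\rangle_z=0\qquad\text{for all }p\in X. \tag{4}
$$

*Proof.* A minimizer exists by (G2). Let $\lambda$ be the mixture of the point mass at $x$ and $\omega$ with weights $1-\tau$ and $\tau$, and let $S(p)$ be the left side of (4).

Minimality of $z$ and (G1) give $0\le\alpha^2d(z,p)^2-2\alpha S(p)$. Letting $\alpha\to0$ shows that $S\le0$ everywhere. Next, apply (G3) with weights $\lambda$ and an additional weight $\varepsilon$ at $p$:
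$$0\le\sum_y\lambda(y)S(y)+2\varepsilon S(p)+\varepsilon^2d(z,p)^2 .$$
The first term is non-positive, so letting $\varepsilon\to0$ gives $S(p)\ge0$. This proves (4).

Taking $p=x$ in (4) gives $(1-\tau)\,d(x,z)^2\le\tau\, d(x,z)\,(d(x,z)+D)$, and hence $d(x,z)\le2\tau D$. ∎

## Appendix B. Landmarks and the proof of Proposition 6

### Landmarks

Fix $o$ and $R$, and write $\theta=\Theta(o,R)$. The terms with $k\ge n$ in (3) have sum tending to zero as $n\to\infty$, while $e^\theta\ge1$. So there is a finite $\eta R$-separated set $P\subset B(o,nR)$ with
$$
Z:=\sum_{p\in P}e^{-d(o,p)^2/2R^2}\ge e^{\theta-1/50}.
$$
By (G2), $\log|P|\le Cn\log n$. Let $\mu(p)=e^{-d(o,p)^2/2R^2}/Z$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Define the following functions of $p\in P$:
$$
F(z)=\frac{d(z,p)^2}{2R},\qquad w_z(y)=\frac{\langle p,y\rangle_z}{R},\qquad q_{z,t}=\gamma_{z,p}(t/R)\quad(0<t\le R).
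$$

Let $z,z'\in B(o,2R/\Lambda)$. The triangle inequality gives
$$
|F(z)-F(z')|\le(n+1)\,d(z,z'),\qquad d(z,q_{z,t})\le(n+1)t. \tag{5}
$$
By (G1), the points $q_{z,t}(p)$ for $p\in P$ are distinct and $\eta t$-separated, and for every $y$,
$$
(1-t/R)\,d(y,z)^2+2t\big(F(y)-F(z)\big)\le d(y,q_{z,t})^2-d(z,q_{z,t})^2\le d(y,z)^2-2t\,w_z(y). \tag{6}
$$
Finally, $d(z,q_{z,t})^2/2t^2=F(z)/R$, which is within $1/50$ of $F(o)/R$ by (5). Therefore
$$
e^{-d(z,q_{z,t}(p))^2/2t^2}\ge e^{\theta-1/25}\mu(p). \tag{7}
$$
If the data in Lemma 9 lie in $B(o,R/\Lambda)$, then the resulting point $z$ lies in $B(o,2R/\Lambda)$, so these formulas apply to it.

The next lemma shows that a point of small potential cannot have many landmarks lying in its direction. Subscripts $+$ and $-$ denote positive and negative parts.

**Lemma 10.** *Let $z\in B(o,2R/\Lambda)$, $0<t\le R$ and $s\ge1$. If $\Theta(y,t)\le\theta+s$, then*
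$$\|w_z(y)_+\|_\mu\le C\big(d(y,z)^2/t+st\big).$$

*Proof.* Use the separated set $q_{z,t}(P)$ in the definition of $\Theta(y,t)$. The upper bound in (6), together with (7), gives
$$
e^{\theta+s}\ge e^{\theta-1/25}\,e^{-d(y,z)^2/2t^2}\ \mathbb E_\mu\, e^{w_z(y)/t}.
$$
Put $A=d(y,z)^2/2t^2+s+1/25$. Markov's inequality gives $\mu(w_z(y)/t>A+u)\le e^{-u}$ for $u\ge0$. Hence $\|w_z(y)_+\|_\mu\le t(A+\sqrt2)$. ∎

This estimate is one-sided. Moving slightly to a barycenter turns it into a bound in the opposite direction, which recovers the saving of Example 3.

**Lemma 11.** *Let $x,y\in B(o,R/\Lambda)$ with $\delta=d(x,y)>0$, and let $1\le s\le n^2$. Suppose that $\Theta(x,\delta/\Lambda)$ and $\Theta(y,\delta/\Lambda)$ are at most $\theta+s$. Let $z$ be given by Lemma 9 for $x$ and the point mass at $y$. Then*
$$
\|w_z(y)_-\|_\mu\le C\sqrt s\,\delta\qquad\text{and}\qquad\|F(x)-F(y)\|_\mu\le C\sqrt s\,\delta .
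$$

*Proof.* By (4), $w_z(y)_-\le w_z(x)_+/\tau$. Apply Lemma 10 to the point $x$ with $t=\tau\delta/\sqrt s$. Its hypothesis holds by monotonicity, because $t\ge\delta/\Lambda$. Since $d(x,z)\le2\tau\delta$, it gives $\|w_z(x)_+\|_\mu\le C\tau\sqrt s\,\delta$. This proves the first bound.

Next, (5) and the upper bound in (6) with $t=R$ give
$$
F(y)-F(x)\le 2\tau(n+1)\delta+\frac{d(y,z)^2}{2R}+w_z(y)_-\le\delta+w_z(y)_- .
$$
This bounds the positive part of $F(y)-F(x)$. Exchanging $x$ and $y$ bounds the negative part. ∎

### Proof of Proposition 6

By Lemma 11 with $s=1$, the map $F:Y\to L^2(\mu)$ is $C$-Lipschitz. For the lower bound, we show that if the landmarks failed to distinguish two points, then contracting them toward each point would produce two disjoint packings. Their union would make the potential too large.

Fix distinct $x,y\in Y$ and put $\delta=d(x,y)$. Let $z$ be given by Lemma 9 for $y$ and the point mass at $x$. Thus $d(y,z)\le2\tau\delta$, and $\|w_z(x)_-\|_\mu\le C\delta$ by Lemma 11. Let $t=M\delta$, where $M\ge1$ is an absolute constant chosen below. Note that $t/R\le2M/\Lambda$ is small. Put
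$$
A=\{p\in P:\ |F(z)-F(x)|\le\delta^2/8t\},\qquad h(q)=d(z,q)^2-d(x,q)^2 .
$$

The lower bound in (6) shows that $h\ge\delta^2/2$ on $q_{x,t}(A)$ and $h\le-\delta^2/2$ on $q_{z,t}(A)$. Both sets lie within distance $2nt$ of $x$ and of $z$, so $h$ is $8nt$-Lipschitz on their union. The distance between the two sets is therefore at least
$$\frac{\delta^2}{8nt}=\frac{t}{8nM^2}\ge\eta t .$$
Hence their union is $\eta t$-separated.

Use this union in the definition of $\Theta(x,t)$. By (6), (7) and the inequality $e^{-u}\ge1-u$,
$$
e^{\theta+1/10}\ge e^{\Theta(x,t)}\ge e^{\theta-1/25}\sum_{p\in A}\mu(p)\Big(2-\frac{d(x,z)^2}{2t^2}-\frac{w_z(x)_-}{t}\Big)\ge e^{\theta-1/25}\Big(2\mu(A)-\frac CM\Big).
$$
Since $e^{0.14}<1.2$, a large enough $M$ forces $\mu(A)\le3/4$. Therefore $\|F(z)-F(x)\|_\mu\ge\delta/(16M)$.

By (5), $\|F(z)-F(y)\|_\mu\le2\tau(n+1)\delta\le\delta/(32M)$. So $\|F(x)-F(y)\|_\mu\ge\delta/(32M)$. Rescaling $F|_Y$ to be 1-Lipschitz and extending it by (G4) completes the proof. ∎

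## Appendix C. Proof of Proposition 7

We keep the landmarks of Appendix B. Call a pair in $Y$ *far* if its distance is at least $C_1\sqrt s\,r$. By (G4), it suffices to construct $f$ on $Y$. We suppose that no such map exists and derive a contradiction.

Put $t=Mr$ and $T=M^2s$. We will choose the absolute constant $M\ge1$ first, and then $C_1$. The constants $C$ below depend on neither.

### Step 1: a Markov chain from duality

The matrices of squared Hilbert distances on $Y$ form a closed convex cone. By assumption, it misses the compact box of symmetric matrices $E$ with $r^2\mathbf 1_{\{(x,y)\text{ far}\}}\le E_{xy}\le d(x,y)^2$. So some symmetric linear functional is non-negative on the cone and negative on the box.

Let $a$ be the positive part of its off-diagonal coefficients, and let $b$ be the negative part restricted to far pairs. Maximizing the functional over the box gives $\sum a_{xy}d(x,y)^2<r^2\sum b_{xy}$. After normalizing so that $\sum b_{xy}=1$, we have
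$$
\sum_{x,y}a_{xy}\,d(x,y)^2<r^2,\qquad \sum_{x,y}b_{xy}\|u_x-u_y\|^2\le\sum_{x,y}a_{xy}\|u_x-u_y\|^2 \tag{8}
$$
for every Hilbert-valued map $u$ on $Y$.

Let $\pi$ be the average of the marginal of $b$ and the uniform distribution on $Y$. Define
$$
(\mathcal Lu)_x=\frac1{\pi(x)}\sum_ya_{xy}(u_x-u_y),\qquad Q=(I+T\mathcal L)^{-1}.
$$
For large $\beta$, the matrix $I-\mathcal L/\beta$ is stochastic and reversible with respect to $\pi$, with mean squared step less than $r^2/\beta$. The matrix $Q$ is the average of its powers under a geometric distribution of mean $\beta T$. So $Q$ is also stochastic and reversible. For $\xi\sim\pi$ and $\xi'\sim Q(\xi,\cdot)$, (G5) gives
$$
\mathbb E\,d(\xi,\xi')^2\le6Tr^2=6st^2. \tag{9}
$$

### Step 2: contracted landmarks stay close to the starting point

For $x\in Y$, let $z_x$ and $D_x$ be given by Lemma 9 for $x$ and $\omega=Q(x,\cdot)$. Draw $p\sim\mu$ independently of $(\xi,\xi')$, and set
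$$
z=z_{\xi'},\qquad q=q_{z,t}(p),\qquad e(y)=\frac{d(y,q)^2-d(z,q)^2}{2t^2}.
$$
We have $d(z,\xi')\le2\tau D_{\xi'}$. By (9), $\mathbb E D_{\xi'}^2\le6st^2$, and hence $\mathbb E\,d(z,\xi)^2\le Cst^2$.

By reversibility, $\xi$ has law $Q(\xi',\cdot)$ given $(\xi',p)$. So (4) gives $-\mathbb E\,w_z(\xi)\le\mathbb E\,w_z(\xi')_+/\tau$. Apply Lemma 10 to $\xi$ at scale $t$ and to $\xi'$ at scale $\tau t$. Both scales lie in $[r/\Lambda,R]$, so its hypothesis holds. We obtain
$$
\mathbb E\,w_z(\xi)_-=\mathbb E\,w_z(\xi)_+-\mathbb E\,w_z(\xi)\le\mathbb E\,w_z(\xi)_++\tau^{-1}\,\mathbb E\,w_z(\xi')_+\le Cst .
$$
The upper bound in (6) now yields
$$
\mathbb E\,e(\xi)_+\le Cs. \tag{10}
$$

### Step 3: the entropy increases little

The point $q$ takes finitely many values. Partition them into clusters of diameter at most $t/n^2$. Call a value *padded* if all values within distance $\eta t$ of it lie in its cluster. By (G6) and averaging, we may fix a partition for which $q$ is unpadded with probability at most $Cn^{-3}$.

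The *label* of $q$ is its cluster if $q$ is padded, and a special symbol $*$ otherwise. For a cluster $j$ containing a padded value, let $c(j)$ be the largest size of an $\eta t$-separated set of padded values in $j$. Put $c(*)=|P|$. For a distribution $\nu$ on labels, define
$$
\mathcal H(\nu)=\sum_j\nu(j)\log\frac{c(j)}{\nu(j)} .
$$
Let $\nu_x$ be the law of the label given $\xi'=x$, and let $\bar\nu_x$ be its law given $\xi=x$. Thus $\bar\nu=Q\nu$.

Given $\xi'=x$, at most $c(j)$ landmarks produce the label $j$, because their contractions are distinct and $\eta t$-separated. By the chain rule, $\mathcal H(\nu_x)$ is at least the Shannon entropy of $\mu$. With (7), this gives
$$
\sum_x\pi(x)\mathcal H(\nu_x)\ge\theta-\frac1{25}+\mathbb E\,\frac{d(z,q)^2}{2t^2}. \tag{11}
$$

For an upper bound, let $g_x(j)$ be the maximum of $d(x,\cdot)^2/2t^2$ on the cluster $j$, and let $g_x(*)=\log|P|$. The sets realizing $c(j)$ in the different clusters have an $\eta t$-separated union, since their points are padded. Therefore
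$$\sum_jc(j)\,e^{-g_x(j)}\le e^{\Theta(x,t)}+1\le2e^{\theta+s}.$$
Jensen's inequality gives $\mathcal H(\bar\nu_x)\le\sum_j\bar\nu_x(j)g_x(j)+\theta+s+\log2$.

By (5) and $s\le n^2$, we have $\mathbb E\,d(\xi,q)\le Cnt$. So passing from $d(\xi,q)^2/2t^2$ to its maximum on the cluster of $q$ adds $O(1/n)$ in expectation. The label $*$ adds at most $Cn^{-3}\log|P|$. Hence
$$
\sum_x\pi(x)\mathcal H(\bar\nu_x)\le\theta+s+1+\mathbb E\,\frac{d(\xi,q)^2}{2t^2}.
$$
Subtracting (11) and using (10), we conclude that
$$
\sum_x\pi(x)\big(\mathcal H(\bar\nu_x)-\mathcal H(\nu_x)\big)\le Cs. \tag{12}
$$

### Step 4: a map of small energy

Define $u_x=\sqrt{\bar\nu_x}$, a unit vector indexed by labels. Concavity of $\mathcal H$ gives
$$
\mathcal H(\bar\nu_x)-\mathcal H(\nu_x)\ge\sum_j\big(\nu_x(j)-\bar\nu_x(j)\big)\log\frac{\bar\nu_x(j)}{c(j)}.
$$
If $\bar\nu_x(j)=0$, then $\nu(j)$ and $\bar\nu(j)$ vanish on the whole connected component of $x$ in the graph with weights $a$. We omit such terms.

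Substitute $\nu-\bar\nu=T\mathcal L\bar\nu$ and sum against $\pi$. By symmetry of $a$, the right side becomes
$$
\frac T2\sum_{x,y}a_{xy}\sum_j\big(\bar\nu_x(j)-\bar\nu_y(j)\big)\big(\log\bar\nu_x(j)-\log\bar\nu_y(j)\big).
$$
Since $(v-v')(\log v-\log v')\ge4(\sqrt v-\sqrt{v'})^2$, inequality (12) implies
$$
\sum_{x,y}a_{xy}\|u_x-u_y\|^2\le\frac{Cs}{T}=\frac C{M^2}\le\frac14, \tag{13}
$$
where the last inequality fixes $M$.

### Step 5: this map separates far pairs

Now draw $(\xi,\zeta)\sim b$, and generate $\xi'$, $p$, $z$ and $q$ from $\xi$ as before. Put $\delta=d(\xi,\zeta)$, so that $\delta\ge(C_1/M)\sqrt s\,t$. The new law of $(\xi,\xi',p)$ is at most twice the old one. By Markov's inequality, with probability at least $0.95$ the point $q$ is padded and
$$
e(\xi)\le Cs,\qquad d(\xi,\xi')+D_{\xi'}\le C\sqrt s\,t .
$$

For $C_1/M$ large, the second bound implies that $d(\xi',\zeta)$ and $d(z,\zeta)$ lie in $[\delta/2,2\delta]$. In particular $d(\xi',\zeta)\ge r$, so Lemma 11 applies to this pair. Since $p$ is independent of $(\xi,\xi',\zeta)$, we have $|F(\zeta)-F(\xi')|\le C\sqrt s\,\delta$ outside a further event of probability $0.05$. Also $|F(\xi')-F(z)|\le D_{\xi'}\le\delta$ by (5).

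On the remaining event, the lower bound in (6) gives
$$
e(\zeta)\ge\frac{\delta^2}{16t^2}-\frac{C\sqrt s\,\delta}{t}\ge e(\xi)+1,
$$
once $C_1/M$ is large enough. This fixes $C_1$.

Thus $d(\zeta,q)^2\ge d(\xi,q)^2+2t^2$. Since $d(\xi,q)\le Cnt$ on this event, it follows that $d(\zeta,q)-d(\xi,q)\ge t/(Cn)>2t/n^2$. Every point in the cluster of $q$ is therefore strictly closer to $\xi$ than to $\zeta$.

Let $A_{xy}$ be the set of clusters all of whose points are strictly closer to $x$ than to $y$. We have shown that $\sum b_{xy}\bar\nu_x(A_{xy})\ge0.9$. The sets $A_{xy}$ and $A_{yx}$ are disjoint, the matrix $b$ is symmetric, and $\|u_x-u_y\|$ dominates the total variation distance between $\bar\nu_x$ and $\bar\nu_y$. Hence
$$
\sum_{x,y}b_{xy}\|u_x-u_y\|\ge\sum_{x,y}b_{xy}\big(\bar\nu_x(A_{xy})+\bar\nu_y(A_{yx})-1\big)\ge0.8 .
$$
So $\sum b_{xy}\|u_x-u_y\|^2\ge0.64$, which contradicts (8) and (13). ∎

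## Appendix D. Proof of Theorem 8

By Proposition 1, it suffices to embed a finite set $V\subset X$ with at least two points. We will twice use the following fact about unit vectors $u,u'$ and scalars $g,g'\ge0$:
$$
\|gu-g'u'\|^2=(g-g')^2+gg'\|u-u'\|^2\ \ge\ \tfrac14\max(g,g')^2\,\|u-u'\|^2. \tag{14}
$$

### Crossing scales

Put $L=n^{12}$ and $\rho_\infty=4L\operatorname{diam}V$. By Lemma 5, choose an integer $J\le Cn\log n$ with $\Theta\le J/10$. For $j=-1,0,\dots,J$, define
$$
\rho_j(x)=\min\Big\{\rho_\infty,\ \inf\big\{d(x,x')+t\ :\ x'\in X,\ t>0,\ \Theta(x',t/\Lambda)\le j/10\big\}\Big\}.
$$
These $K=J+2$ functions are 1-Lipschitz and non-increasing in $j$, with $\rho_{-1}=\rho_\infty$ and $\rho_J=0$. Let
$$N_x(t,t')=\#\{j:\ t\le\rho_j(x)\le t'\},\qquad N_{xy}=\max(N_x,N_y).$$
Call $r$ *admissible* if it is an integer power of 2 and $Lr<\rho_\infty$.

**Lemma 12.** *Let $r$ be admissible, $R=n^7r$, $0<t\le r$ and $d(x,o)\le n^2r$. Then there is $x'\in B(o,R/\Lambda)$ with $d(x,x')<t$ and*
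$$\Theta(x',t/\Lambda)\le\Theta(o,R)+\big(1+N_x(t,Lr)\big)/10 .$$

*Proof.* Let $j$ be the largest index with $\rho_j(x)>Lr$. Since $d(x,o)+\Lambda R\le Lr$, the definition of $\rho_j$ forces $\Theta(o,R)>j/10$.

The first index $j'$ with $\rho_{j'}(x)<t$ is $j'=j+1+N_x(t,Lr)$. So there are $x'$ and $t'$ with $d(x,x')+t'<t$ and $\Theta(x',t'/\Lambda)\le j'/10$. Monotonicity of $\Theta$ gives the stated inequality. Finally, $d(x',o)\le n^3r=R/\Lambda$. ∎

### Features at one scale

Put $C_2=\max(16C_0,\,8C_1+2)$.

**Lemma 13.** *For each admissible $r$ there are maps $U_{r,*}$ and $U_{r,k}$, for integers $k\ge0$ with $4^k\le K$, from $V$ to unit spheres of Hilbert spaces. Each is $(C/r)$-Lipschitz, and for distinct $x,y\in V$ with $\delta=d(x,y)$ the following hold.*

1. *If $N_{xy}(r,Lr)\le4^{k+1}$ and $\delta\ge C_22^kr$, then $\|U_{r,k}(x)-U_{r,k}(y)\|\ge1/C$.*
2. *If $\delta\le r$ and $N_{xy}(\delta/C_2,Lr)=0$, then $\|U_{r,*}(x)-U_{r,*}(y)\|\ge\delta/(Cr)$.*

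*Proof.* First fix a non-empty $S\subset V$ of diameter at most $n^2r$ and a point $o\in S$, and let $R=n^7r$. For each part we construct a 1-Lipschitz map $f_S$ that handles the pairs in $S$.

*Part 1.* Put $s=4^{k+1}\le n^2$. For each $x\in S$ with $N_x(r,Lr)\le s$, take the point $x'$ given by Lemma 12 with $t=r$. Apply Proposition 7 to these points, with $4r$ in place of $r$. A pair as in part 1 has $d(x',y')\ge\delta-2r\ge4C_1\sqrt s\,r$. Hence $\|f_S(x)-f_S(y)\|\ge4r-2r=2r$.

*Part 2.* Consider the points $x\in S$ that form a pair as in part 2 with some $y\in S$. Let $t_x$ be the least value of $d(x,y)/C_2$ over such $y$. Lemma 12 gives $x'$ with $d(x,x')<t_x$ and $\Theta(x',t_x/\Lambda)\le\Theta(o,R)+1/10$.

Scan these points in increasing order of $t_x$, and keep $x'$ if it is at distance at least $t_x$ from all points kept so far. Two kept points satisfy $d(x',y')\ge\max(t_x,t_y)$, so Proposition 6 applies to the kept set. Each $x$ under consideration is within $2t_x$ of a kept point. Hence a pair as in part 2 has
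$$
\|f_S(x)-f_S(y)\|\ge\frac{\delta-4\delta/C_2}{C_0}-\frac{4\delta}{C_2}\ge\frac{\delta}{2C_0}.
$$

*Joining the sets $S$.* Take the random partition of $V$ from (G6) with $\Delta=n^2r$. Let $\sigma(S)$ be the probability that $S$ is a cluster, and put
$$\phi_S(x)=\sqrt{\sigma(S)}\,\min\{1,\ d(x,V\setminus S)/r\},$$
where the distance to the empty set is infinite. Since $\phi_S$ vanishes outside $S$ and $\sum_{S\ni x}\sigma(S)=1$, we have $\sum_S(\phi_S(x)-\phi_S(y))^2\le2\delta^2/r^2$. By (G6), $\sum_S\phi_S(x)^2\ge1/2$. So the unit vector $\psi(x)=\phi(x)/\|\phi(x)\|$ is $(C/r)$-Lipschitz in $x$.

Let $G$ be the feature map of the kernel $e^{-\|v-v'\|^2/2}$ on Hilbert space. Its values are unit vectors, and
$$\tfrac12\min\{1,\|v-v'\|^2\}\le\|G(v)-G(v')\|^2\le\|v-v'\|^2 .$$
Define $U(x)=\bigoplus_S\psi_S(x)\,G(f_S(x)/r)$. By the identity in (14), this map is $(C/r)$-Lipschitz.

Suppose that $\|G(f_S(x)/r)-G(f_S(y)/r)\|\ge\varepsilon$ for every $S$ containing both points, where $\varepsilon\le1$. With $\alpha=\langle\psi(x),\psi(y)\rangle\in[0,1]$, the same identity gives
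$$\|U(x)-U(y)\|^2\ge2(1-\alpha)+\alpha\varepsilon^2\ge\varepsilon^2.$$
Both parts follow. ∎

### Combining the scales

Let $\chi:[0,\infty)\to[0,1]$ be a 2-Lipschitz function that equals 1 on $[1,2nL]$ and vanishes outside $(1/2,4nL)$. For admissible $r$, put
$$
A_r(x)=r\Big(\sum_j\chi\big(\rho_j(x)/r\big)^2\Big)^{1/2}.
$$
At a given point, each $j$ contributes to $O(\log n)$ values of $r$. Since each $\rho_j$ is 1-Lipschitz,
$$
\sum_r\frac{A_r(x)^2}{r^2}\le CK\log n,\qquad\sum_r\big(A_r(x)-A_r(y)\big)^2\le CK\log n\ d(x,y)^2. \tag{15}
$$

Slice $A_r$ into the amplitudes
$$
g_{r,*}=g_{r,0}=\min(A_r,r),\qquad g_{r,k}=\min(A_r,2^kr)-\min(A_r,2^{k-1}r)\quad(k\ge1).
$$
They are non-negative and satisfy
$$\sum_{k\ge0}g_{r,k}\le A_r,\qquad\sum_{k\ge0}|g_{r,k}(x)-g_{r,k}(y)|\le|A_r(x)-A_r(y)|.$$
The embedding is
$$
\Phi(x)=\bigoplus_{r\text{ admissible}}\Big(g_{r,*}(x)\,U_{r,*}(x)\ \oplus\bigoplus_{k\ge0,\ 4^k\le K}g_{r,k}(x)\,U_{r,k}(x)\Big).
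$$

**Upper bound.** Let $\delta=d(x,y)>0$. By (14) and Lemma 13, a block with amplitude $g$ at scale $r$ contributes at most
$$(g(x)-g(y))^2+C\big(g(x)^2+g(y)^2\big)\,\delta^2/r^2$$
to $\|\Phi(x)-\Phi(y)\|^2$. Summing with (15) gives
$$
\|\Phi(x)-\Phi(y)\|^2\le CK\log n\ \delta^2\le Cn\log^2n\ \delta^2 .
$$

**Lower bound.** Write $m(r)=N_{xy}(r,2L\delta)$, which is non-increasing in $r$ and at most $K$. Let $r$ be the largest integer power of 2 with $C_2^2r^2(1+m(r))\le\delta^2$. Then $r\le\delta/C_2$, so $r$ is admissible. Maximality of $r$ and $m(2r)\le m(r)$ give
$$
\delta^2<4C_2^2r^2\big(1+m(r)\big). \tag{16}
$$
In particular $r\ge\delta/n$, because $K\le Cn\log n$.

*Case 1: $m(r)\ge1$.* Choose $k$ with $4^k\le m(r)<4^{k+1}$. Then part 1 of Lemma 13 applies to $x$ and $y$. Since $[r,2L\delta]\subset[r,2nLr]$, we have $A_r\ge2^kr$ at one of the two points. At that point, $g_{r,k}\ge2^{k-1}r\ge\delta/(8C_2)$ by (16). By (14), the block $(r,k)$ alone gives $\|\Phi(x)-\Phi(y)\|\ge\delta/C$.

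*Case 2: $m(r)=0$.* None of the numbers $\rho_j(x)$ and $\rho_j(y)$ lies in $[\delta/C_2,2L\delta]$. Let $\rho$ be the smallest of them that exceeds $2L\delta$. It exists because $\rho_\infty>2L\delta$. Let $r'$ be the power of 2 with $Lr'<\rho\le2Lr'$.

Then $r'$ is admissible, $r'>\delta$, and $N_{xy}(\delta/C_2,Lr')=0$. So part 2 of Lemma 13 applies at scale $r'$. Also $\chi(\rho/r')=1$, so $g_{r',*}=r'$ at one of the two points. By (14), the block $(r',*)$ alone gives $\|\Phi(x)-\Phi(y)\|\ge\delta/C$.

Thus $\Phi$ has distortion at most $C\sqrt n\log n$ on $V$, which proves the theorem. ∎
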